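\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}

\title{A Short Proof that Disagreement Monitoring Detects Deterioration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed classifier can be monitored without labels by measuring how strongly other accurate classifiers disagree with it. The main guarantee of Nguyen et al.\ for their monitor, Idealized D3M, bounds the number of unlabeled samples needed to detect a deteriorating shift. We prove this guarantee by comparing the deployment statistic with a single calibration round. The proof keeps the dependence on every parameter, gives explicit constants, and works for any number of calibration rounds. We also prove the logarithm-free VC estimate that the original argument imports, without covering or packing numbers. Beyond basic probability, we use only the Sauer--Shelah lemma and McDiarmid's inequality.
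\end{abstract}

\section{Introduction}

A model that was accurate in training may deteriorate after deployment, when there are no labels to reveal the problem. Nguyen et al.~\cite{d3m} address this with Disagreement-Driven Deterioration Monitoring (D3M). The monitor finds the largest disagreement between the deployed model and any equally accurate one. It raises an alarm if this exceeds a high quantile of the values recorded before deployment.

Their main result \cite[Theorem A.5]{d3m} is a sample complexity bound for a high true positive rate (TPR). Its proof derives separate tail bounds for the two distributions from the sharp VC uniform convergence theorem. It then optimizes a threshold between them, and converts the resulting gap using an identity for total variation and Bayes risk. We give a more direct proof (Table~\ref{tab:compare}).

\textbf{One comparison.} If the monitor stays silent, at least an $\alpha$ fraction of the calibration rounds scored as high as the deployment sample. So it suffices to bound the probability that \emph{one} round does. We never locate the threshold, and we need no uniform convergence on the deployment distribution.

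\textbf{No imported VC theorem.} The only remaining estimate is the mean of a calibration score. We bound it by revealing the maximizing hypothesis at random sample points and following its conditional mean.

\textbf{Both error rates.} Exchanging the two distributions gives a bound on the false positive rate (FPR). This repairs the companion result \cite[Theorem A.3]{d3m}, which is false as printed.

\begin{table}[h]
\centering
\caption{Ingredients of the two proofs of the TPR guarantee.}
\label{tab:compare}
\smallskip
\begin{tabular}{lll}
\toprule
 & Nguyen et al.~\cite{d3m} & This paper\\
\midrule
Sharp VC bound & imported & proved (Lemma~\ref{lem:vc})\\
Deployment sample & uniform convergence & $\E\sup\ge\sup\E$\\
Threshold & balanced between two tail bounds & not estimated\\
Lower bound on the gap & via total variation and Bayes risk & triangle inequality alone\\
Finitely many rounds & not analyzed & any number\\
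\bottomrule
\end{tabular}
\end{table}

\section{Background and Algorithm}

\subsection{Problem setup}

Let $\cH$ be a class of functions $\cX\to\{0,1\}$ of VC dimension $d$, containing the deployed classifier $f$ and the ground truth $g$. Inputs have law $P$ in training and $Q$ in deployment. Write $\err(h;P_g)=P(h\ne g)$, and define $\err(h;P_f)$ and $\err(h;Q_f)$ in the same way. As in \cite[Section A.4.1]{d3m}, set
\[
\epsilon_f=\err(f;P_g),\qquad
\cH_p=\{h\in\cH:\err(h;P_g)\le\epsilon_f\},\qquad
d_p=\mathrm{VC}(\cH_p)<\infty .
\]
We make the usual assumption that suprema over hypotheses are measurable. Logarithms and entropies are in base $e$.

\subsection{Overview of Idealized D3M}

The score of an unlabeled sample $x_1,\dots,x_m$ is
\[
\max_{h\in\cH_p}\frac1m\sum_{i=1}^m\one\{h(x_i)\ne f(x_i)\}.
\]
Fix a significance level $\alpha\in(0,1)$.

\textbf{1. (Calibrate)} Compute the scores $\phi_1,\dots,\phi_T$ of $T\ge1$ samples, each with law $P^m$, and let $\Phi$ be their empirical distribution. We allow $T=\infty$, meaning that $\Phi$ is the law of $\phi_1$. Let $\mu$ be any $(1-\alpha)$-quantile of $\Phi$, that is,
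\begin{equation}\label{eq:quantile}
\Phi\bigl([\mu,\infty)\bigr)\ge\alpha,\qquad
\Phi\bigl((-\infty,\mu]\bigr)\ge1-\alpha .
\end{equation}

\textbf{2. (Deploy)} Compute the score $\tilde\phi$ of an independent sample with law $Q^m$, and raise an alarm if $\tilde\phi>\mu$.

\section{Theoretical Analysis}

\subsection{Preliminary quantities}

\begin{definition}[Disagreement and deterioration \cite{d3m}]
With all suprema taken over $h\in\cH_p$, let
\[
\epsilon_p=\sup_h\err(h;P_f),\qquad
\epsilon_q=\sup_h\err(h;Q_f),\qquad
\xi=\sup_h\bigl\{\err(h;Q_f)-\err(h;P_f)\bigr\}.
\]
The shift is deteriorating if $\xi>0$. The alarm probability is called the TPR in that case and the FPR otherwise.
\end{definition}

\subsection{D3M under deteriorating shift}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\beta\in(0,1)$ and $0<\Delta\le\epsilon_q-\epsilon_p$. For every $T$, the TPR is at least $1-\beta$ if
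\begin{equation}\label{eq:m}
m\ \ge\ \frac1{\Delta^2}\Bigl(14\sqrt{d_p}+\sqrt{\ln\tfrac1{\alpha\beta}}\Bigr)^2 .
\end{equation}
In particular, the TPR is at least $1-\beta$ if $\xi>2\epsilon_f$ and
\begin{equation}\label{eq:source}
m\ \ge\ 50\Bigl(\frac{1+\sqrt\delta}{\xi-2\epsilon_f}\Bigr)^2\Bigl(d_p+\ln\frac1\beta\Bigr),
\qquad
\delta=\frac{d_p+\ln(1/\alpha)}{d_p+\ln(1/\beta)} .
\end{equation}
\end{theorem}

Condition \eqref{eq:source} is the sample size of \cite[Theorem A.5]{d3m}, with an explicit constant. Positivity of the denominator $\xi-2\epsilon_f$ is used tacitly there and cannot be dropped (Appendix~\ref{app:sign}). Condition \eqref{eq:m} covers the whole regime $\epsilon_q>\epsilon_p$, whatever that sign.

The TPR asserted in \cite{d3m} is $(1-\beta)(1-O(e^{-n\epsilon_0^2+d}))$, so it follows from our bound $1-\beta$. The extra factor accounts for enforcing the accuracy constraint on $n$ labeled examples, with slack $\epsilon_0$. That version also follows from the theorem.

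\begin{corollary}[Trained search class]\label{cor:trained}
Let $\epsilon_0>0$. Run both stages with $\cH_p$ replaced by the class $\widehat\cH$ of all $h\in\cH$ with empirical error at most $\epsilon_f-\epsilon_0$ on an independent sample from $P_g^n$. Let $W$ be the event $\sup_{h\in\widehat\cH}\err(h;Q_f)\ge\xi$. If $\xi>2\epsilon_f$ and \eqref{eq:source} holds, then
\[
\mathrm{TPR}\ \ge\ (1-\beta)\bigl(\Pr[W]-e^{-n\epsilon_0^2+392d}\bigr).
\]
\end{corollary}

The event $W$ holds whenever the searched class retains a witness to the deterioration $\xi$. The proof in \cite{d3m} takes this for granted, since it treats the returned hypothesis as a maximizer over $\cH_p$. Without some such condition the claim fails (Appendix~\ref{app:witness}). The coefficient of $d$ is the absolute constant in the VC bound, which \cite{d3m} suppresses.

\subsection{D3M under non-deteriorating shift}

\begin{theorem}\label{thm:fpr}
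Let $\gamma\in(0,1)$ and $\epsilon_p>\epsilon_q$. For every $T$, the alarm probability is at most $\gamma$ if
\[
m\ \ge\ \frac1{(\epsilon_p-\epsilon_q)^2}\Bigl(14\sqrt{d_p}+\sqrt{\ln\tfrac1{(1-\alpha)\gamma}}\Bigr)^2 .
\]
\end{theorem}

For $\alpha\le1/2$, this gives \cite[Theorem A.3]{d3m} with its factor $1-\sqrt\delta$ replaced by $1+\sqrt\delta$. Appendix~\ref{app:fpr} shows that the version with the minus sign is false.

\subsection{Proofs}

We use two standard facts.

\textbf{Sauer--Shelah lemma \cite{sauer,shelah}.} Let $k\ge r\ge1$. A binary class of VC dimension at most $r$ realizes at most $(ek/r)^r$ patterns on any list of $k$ points.

\textbf{McDiarmid's inequality \cite{mcd}.} Let $Z$ be a function of $N$ independent variables that changes by at most $c$ when any one of them changes. Then $\Pr[Z-\E Z\ge t]\le e^{-2t^2/(Nc^2)}$ for $t\ge0$.

\begin{lemma}\label{lem:vc}
Let $\mathcal F$ be a nonempty class of $\{0,1\}$-valued functions of VC dimension at most $r$, and let $X_1,\dots,X_m$ be i.i.d. Then
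\[
\E\sup_{F\in\mathcal F}\frac1m\sum_{i=1}^m\bigl(F(X_i)-\E F(X_i)\bigr)\ \le\ 14\sqrt{r/m}.
\]
\end{lemma}

\begin{proof}
If $r=0$ the class is a single function, so assume $r\ge1$. Take an independent copy $X'$ of the sample and independent uniform signs $\sigma\in\{\pm1\}^m$. By Jensen's inequality and symmetry, the left side is at most
\[
\frac1m\E\sup_F\sum_i\sigma_i\bigl(F(X_i)-F(X_i')\bigr)\ \le\ \frac2m\E\sup_F\sum_i\sigma_iF(X_i).
\]
Fix the sample, and let $a=a(\sigma)\in\{0,1\}^m$ be a pattern $(F(X_i))_i$ maximizing $\langle\sigma,a\rangle$. It suffices to show $\E\langle\sigma,a\rangle\le7\sqrt{rm}$.

Let $I=(I_1,I_2,\dots)$ be i.i.d.\ uniform indices in $\{1,\dots,m\}$, independent of $\sigma$. Reveal the bits $b_k=a_{I_k}$ one at a time, and put
\[
u^k=\E[a\mid I,b_1,\dots,b_k],\qquad V_k=\E\|a-u^k\|_2^2 .
\]
This is a martingale in $[0,1]^m$, so $\E\|u^l-u^k\|_2^2=V_k-V_l$ for $l\ge k$. In particular $V_k$ is nonincreasing. For $k\ge r$ and fixed $I$, Sauer--Shelah leaves at most $e^{L_k}$ possible strings $(b_1,\dots,b_k)$, where $L_k=r\ln(ek/r)$. We use this count twice.

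\emph{The revealed bits predict $a$ well.} Given $I,b_1,\dots,b_j$, the next bit is Bernoulli with mean $p=u^j_{I_{j+1}}$. Its entropy is at least $2p(1-p)$, because $-\ln x\ge1-x$. The pair $(a,u^j)$ is a function of $\sigma,I_1,\dots,I_j$, so it is independent of $I_{j+1}$, and $\E[p(1-p)]=V_j/m$. The chain rule for entropy gives
\begin{equation}\label{eq:var}
L_k\ \ge\ H(b_1,\dots,b_k\mid I)\ \ge\ \frac2m\sum_{j=0}^{k-1}V_j\ \ge\ \frac{2k}mV_k .
\end{equation}

\emph{They correlate little with $\sigma$.} For fixed $w\in\mathbb R^m$ and $\lambda>0$, the inequality $\cosh x\le e^{x^2/2}$ gives $\E\exp(\lambda\langle\sigma,w\rangle-\lambda^2\|w\|_2^2/2)\le1$. Suppose a bounded vector $v=v(\sigma,I)$ takes at most $e^L$ values for each $I$. Summing over those values gives $\E\exp(\lambda\langle\sigma,v\rangle-\lambda^2\|v\|_2^2/2)\le e^L$. By Jensen's inequality,
\begin{equation}\label{eq:select}
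\E\langle\sigma,v\rangle\ \le\ \inf_{\lambda>0}\Bigl(\frac L\lambda+\frac\lambda2\E\|v\|_2^2\Bigr)=\sqrt{2L\,\E\|v\|_2^2}.
\end{equation}

Taking $v=u^r-(\frac12,\dots,\frac12)$ in \eqref{eq:select} gives $\E\langle\sigma,u^r\rangle\le\sqrt{rm/2}$. Taking $v=u^{4k}-u^k$, and using \eqref{eq:var} and $L_k+L_{4k}=2L_{2k}$, gives
\[
\E\langle\sigma,u^{4k}-u^k\rangle\le\sqrt{2L_{4k}V_k}\le\sqrt{L_{4k}L_k\,m/k}\le L_{2k}\sqrt{m/k}.
\]
By \eqref{eq:var}, $u^k\to a$ in mean square. Summing over $k=4^jr$ therefore yields
\[
\frac{\E\langle\sigma,a\rangle}{\sqrt{rm}}
\le\frac1{\sqrt2}+\sum_{j\ge0}\frac{1+(2j+1)\ln2}{2^j}
=\frac1{\sqrt2}+2+6\ln2<7.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The indicators $\one\{h\ne f\}$, $h\in\cH_p$, have VC dimension $d_p$, since flipping labels at fixed points preserves shattering. Lemma~\ref{lem:vc} gives $\E\phi_1\le\epsilon_p+14\sqrt{d_p/m}$, and $\E\sup\ge\sup\E$ gives $\E\tilde\phi\ge\epsilon_q$. By \eqref{eq:m},
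\[
\E[\phi_1-\tilde\phi]\le-t,\qquad\text{where }t=\sqrt{\tfrac1m\ln\tfrac1{\alpha\beta}}.
\]
The difference $\phi_1-\tilde\phi$ depends on $2m$ independent points, each of which changes it by at most $1/m$. So McDiarmid's inequality gives $\Pr[\phi_1\ge\tilde\phi]\le e^{-mt^2}=\alpha\beta$. Whenever $\tilde\phi\le\mu$, we have $\Phi([\tilde\phi,\infty))\ge\alpha$ by \eqref{eq:quantile}. Hence
\[
\alpha\Pr[\tilde\phi\le\mu]\ \le\ \E\,\Phi\bigl([\tilde\phi,\infty)\bigr)\ =\ \Pr[\phi_1\ge\tilde\phi]\ \le\ \alpha\beta ,
\]
which proves the first claim.

For the second, $\epsilon_q\ge\xi$ because errors are nonnegative. Also $\epsilon_p\le2\epsilon_f$, because $P(h\ne f)\le P(h\ne g)+P(g\ne f)$. We may therefore take $\Delta=\xi-2\epsilon_f$. Then \eqref{eq:source} implies \eqref{eq:m}, since Cauchy--Schwarz gives
\begin{align*}
\tfrac1{50}\Bigl(14\sqrt{d_p}+\sqrt{\ln\tfrac1{\alpha\beta}}\Bigr)^2
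\le4d_p+\ln\tfrac1{\alpha\beta}
&\le\Bigl(\sqrt{d_p+\ln\tfrac1\alpha}+\sqrt{d_p+\ln\tfrac1\beta}\Bigr)^2\\
&=(1+\sqrt\delta)^2\bigl(d_p+\ln\tfrac1\beta\bigr).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trained}]
Let $Z$ be the supremum over $h\in\cH$ of the true error minus the training error. If $\widehat\cH\not\subseteq\cH_p$, then $Z>\epsilon_0$. Lemma~\ref{lem:vc} for the indicators $\one\{h=g\}$ gives $\E Z\le14\sqrt{d/n}$. By McDiarmid's inequality and the bound $x^2\le2(x-y)_+^2+2y^2$ for $x,y\ge0$,
\[
\Pr[\widehat\cH\not\subseteq\cH_p]\le e^{-2(\epsilon_0\sqrt n-14\sqrt d)_+^2}\le e^{-n\epsilon_0^2+392d}.
\]
Condition on a training sample for which $W$ holds and $\widehat\cH\subseteq\cH_p$. Then $\widehat\cH$ is a fixed class of VC dimension at most $d_p$, whose maximal disagreement is at most $2\epsilon_f$ under $P$ and at least $\xi$ under $Q$. The preceding proof used nothing else about the class, so the conditional TPR is at least $1-\beta$.
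\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fpr}]
Exchanging $P$ and $Q$ in the concentration step of Theorem~\ref{thm:main} gives $\Pr[\tilde\phi\ge\phi_1]\le(1-\alpha)\gamma$. By the second half of \eqref{eq:quantile},
\[
(1-\alpha)\Pr[\tilde\phi\ge\mu]\le\E\,\Phi\bigl((-\infty,\tilde\phi]\bigr)=\Pr[\tilde\phi\ge\phi_1]\le(1-\alpha)\gamma.\qedhere
\]
\end{proof}

\section{Related Work}

\textbf{Monitoring by disagreement.} The algorithm, the definitions and the form of \eqref{eq:source} are due to Nguyen et al.~\cite{d3m}, who build on Detectron~\cite{detectron}. Their proof also uses the triangle inequality for $\epsilon_p\le2\epsilon_f$, and it passes through a bound in terms of $\epsilon_q-\epsilon_p$. We know of no other proof of their theorem.

\textbf{Power of Monte Carlo tests.} Applying Markov's inequality to a Monte Carlo $p$-value, so that only one simulated copy remains, is a known device for permutation tests; see Berrett, Kontoyiannis and Samworth~\cite{bks}. Here it loses only a constant, because the factor $1/\alpha$ enters through a logarithm already present in \eqref{eq:source}. Domingo-Enrich, Dwivedi and Mackey~\cite{cheap} handle finitely many rounds by comparing quantiles instead.

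\textbf{Sharp VC bounds.} Up to its constant, Lemma~\ref{lem:vc} is classical. The usual proof combines Dudley's entropy integral with a packing bound \cite{dudley,haussler}. Our final sum is still a form of chaining, close in spirit to the information-theoretic versions in \cite{aav,ztl}. The entropy argument behind \eqref{eq:var} is that of Haussler, Kearns and Schapire~\cite{hks}, and \eqref{eq:select} is a variant of Massart's finite class lemma~\cite{massart}. The closest construction we know is Zou's~\cite{zou}, for partial concept classes. It also chains conditional means of the maximizer, but conditions on members of approximating families supplied by a separate theorem. Conditioning on random coordinates lets one pattern count control both the size and the number of the increments.

\section{Conclusion and Limitations}

Like the original theorem, our results concern binary labels and exact maximization over the search class. They do not cover the posterior sampling used in practical D3M. They detect deterioration as defined through disagreement, which need not be an increase in true error. We have not optimized the constants.

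Within this setting, the detection guarantee needs only an estimate of the mean calibration score and one comparison between two scores. The same comparison controls false alarms.

\begin{thebibliography}{99}
\small
\bibitem{d3m} V.~Nguyen, C.~Shui, V.~Giri, S.~Arya, A.~Verma, F.~Razak and R.~G.~Krishnan. Reliably detecting model failures in deployment without labels. NeurIPS, 2025. arXiv:2506.05047. Numbering follows the conference version.
\bibitem{sauer} N.~Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A} 13, 1972.
\bibitem{shelah} S.~Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. \emph{Pacific J. Math.} 41, 1972.
\bibitem{mcd} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{detectron} T.~Ginsberg, Z.~Liang and R.~G.~Krishnan. A learning based hypothesis test for harmful covariate shift. ICLR, 2023. arXiv:2212.02742.
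\bibitem{bks} T.~B.~Berrett, I.~Kontoyiannis and R.~J.~Samworth. Optimal rates for independence testing via $U$-statistic permutation tests. \emph{Ann. Statist.} 49, 2021.
\bibitem{cheap} C.~Domingo-Enrich, R.~Dwivedi and L.~Mackey. Cheap permutation testing. arXiv:2502.07672, 2025.
\bibitem{dudley} R.~M.~Dudley. Central limit theorems for empirical measures. \emph{Ann. Probab.} 6, 1978.
\bibitem{haussler} D.~Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{aav} A.~R.~Asadi, E.~Abbe and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. NeurIPS, 2018. arXiv:1806.03803.
\bibitem{ztl} R.~Zhou, C.~Tian and T.~Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. arXiv:2201.12192, 2022.
\bibitem{hks} D.~Haussler, M.~Kearns and R.~E.~Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Machine Learning} 14, 1994.
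\bibitem{massart} P.~Massart. Some applications of concentration inequalities to statistics. \emph{Ann. Fac. Sci. Toulouse Math.} 9, 2000.
\bibitem{zou} L.-Y.~Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946, 2026.
\end{thebibliography}

\appendix
\section{Failure Scenarios}

These examples explain how the results above are stated; the proofs do not use them. Throughout, $T=\infty$, and $n$ is large enough to make the exponential terms in \cite{d3m} negligible.

\subsection{The denominator must be positive}\label{app:sign}

Let $\cX=\{0,1\}$, $f\equiv0$, $g(x)=x$ and $\cH=\{f,g\}$. Take $P(1)=1/4$ and $Q(1)=1/4+s$ for small $s>0$. Then $\epsilon_f=1/4$ and $\xi=\epsilon_q-\epsilon_p=s$, so the right side of \eqref{eq:source} stays bounded as $s\to0$. For fixed $m$, however, the TPR tends to $\Phi((\mu,\infty))\le\alpha$. This is below $1-\beta$ when $\alpha=\beta=1/4$.

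\subsection{A trained class must retain a witness}\label{app:witness}

Let $\cX=\{0,1,2\}$, $g\equiv0$, $f=\one_{\{1\}}$ and $\cH=\{g,f,\one_{\{1,2\}}\}$. Take $P(0)=7/8$, $P(1)=1/8$ and $Q(2)=1$. Then $\cH_p=\cH$, $\epsilon_f=\epsilon_p=1/8$ and $\xi=\epsilon_q=1$. With $\epsilon_0=1/16$, we have $\widehat\cH=\{g\}$ with probability tending to $1$ as $n\to\infty$. In that case $\tilde\phi=0$ and there is no alarm, whatever $m$ is.

\subsection{The companion statements fail as printed}\label{app:fpr}

Given $m$ and $\alpha$, put $p=\alpha/(2m)$ and choose an integer $k>1/p$. On $\cX=\{*,0,1,\dots,k\}$, let $P(0)=p$ and $P(*)=1-p$, and let $Q$ be uniform on $\{1,\dots,k\}$. Let $f\equiv0$, $h_i=\one_{\{0,i\}}$, $g=h_1$ and $\cH=\{f,h_1,\dots,h_k\}$. Then $\cH_p=\cH$, $d\le2$, $\xi=0$ and $\epsilon_q=1/k<p=\epsilon_p$.

A calibration score is positive with probability at most $mp=\alpha/2$, so $\mu=0$. Every deployment score is at least $1/m$. Thus the FPR is $1$. This contradicts the bound $\alpha+o(1)$ given by \cite[Theorem A.3]{d3m} at $\gamma=\alpha$, and stated as Corollary A.4 there.

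Adding $\one_{\{1\}}$ to $\cH$ makes $\xi=1/k>0$ without changing $\epsilon_p$, $\epsilon_q$ or the scores. The TPR is then $1$ for every $\alpha$. So the bound $O(\alpha)$ that \cite[Theorem A.6]{d3m} claims when $\epsilon_q\le\epsilon_p$ also needs further hypotheses. Theorem~\ref{thm:fpr} with $\gamma=\alpha$ supplies a sufficient sample size when $\epsilon_q<\epsilon_p$.

\end{document}
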